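# Three competitors suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldsmith and Mundhenk proved that it is $\mathrm{NEXP}^{\mathrm{NP}}$-complete to decide whether $k\ge 2$ agents can secure positive expected reward against $k$ opponents in a partially observable stochastic game (POSG). They left open the cases of one agent against one and of one agent against many. We show that the first is NEXP-complete, and that the second is $\mathrm{NEXP}^{\mathrm{NP}}$-complete already for two opponents. The second remains hard even if the lone agent observes the state and is promised either to win or to lose with probability exponentially close to 1. These results belong to a classification that covers any fixed number of agents, any order in which they commit to their policies, and any choice of the agents who may randomize. Every level of the exponential hierarchy occurs.

## 1 Introduction

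An agent who plans against opponents would like a guarantee that holds even if its plan becomes known. For POSGs such guarantees are expensive to compute. Planning for a cooperative team is NEXP-complete [2], and Goldsmith and Mundhenk [1] showed that planning for a team of $k\ge2$ agents against $k$ others is $\mathrm{NEXP}^{\mathrm{NP}}$-complete.

Their reduction needs four agents, restricts them to deterministic policies, and guarantees only an exponentially small gap between positive and negative instances. Does the problem become easier for an agent without teammates, as they ask? Does it help to settle for a rough approximation, to see the state, or to randomize?

We answer these questions with one rule. List the agents in the order in which they commit to their policies, writing $\exists$ for the members of one team and $\forall$ for those of the other. *Delete the last agent. If the last agent of the opposite team may randomize, delete that agent too.* If any quantifiers remain, they name the level of the exponential hierarchy for which approximating the value is complete. Hardness holds even when one of the teams can win with probability exponentially close to 1. For $a$ agents who commit first and face $b$ opponents, the rule gives the following classes.

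| | deterministic policies (exact or approximate) | randomized policies (approximate) |
|---|---|---|
| $a=1,\ b=1$ | NEXP-complete | in EXP, by [3] |
| $a\ge2,\ b=1$ | NEXP-complete | NEXP-complete |
| $a=1,\ b\ge2$ | $\mathrm{NEXP}^{\mathrm{NP}}$-complete | coNEXP-complete |
| $a\ge2,\ b\ge2$ | $\mathrm{NEXP}^{\mathrm{NP}}$-complete | $\mathrm{NEXP}^{\mathrm{NP}}$-complete |

The closest results since [1] are those of Li, Zanuttini and Ventos [4]. They classify the exact deterministic problem for single players and for teams, both on explicit game trees and in games given by compact rules. Their classification includes the analogue of the exact part of the left column for compact games, which may have exponentially many states. For randomizing teams on explicit trees, approximating the max-min value is $\Sigma_2^{\mathrm P}$-complete, and it is in NP against a single opponent [5, 6]. Approximation in the cooperative case was studied in [7]. Earlier, Kiwi, Lund, Spielman, Russell and Sundaram [8] considered deterministic provers who commit in turn before a polynomial-time verifier. They showed that two competing provers capture NEXP, and that $k$ alternating provers with restricted randomness and communication capture $\Sigma^{\mathrm P}_{k-1}$. Thus the first deletion in our rule already appears in their setting.

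Our lower bounds hold in the model of [1], where all states are listed, so that the game itself has only logarithmic memory. We obtain a nearly maximal gap in this model, and we do so for every order of commitment and every set of randomizing agents. In the $\mathrm{NEXP}^{\mathrm{NP}}$ entries of the table, the whole first team may in addition observe the state.

## 2 Definitions and Preliminaries

### 2.1 Partially observable stochastic games

As in [1], a POSG is a tuple $\mathcal M=(I,S,s_0,A,O,t,o,r)$ with agents $I=\{1,\dots,m\}$ and finite sets $S$, $A$, $O$ of states, actions and observations. A run starts in $s_0$. In state $s$, agent $i$ observes $o(s,i)$ and chooses an action $a_i$. It receives the integer reward $r(s,a_1,\dots,a_m,i)$, and the next state is $s'$ with rational probability $t(s,a_1,\dots,a_m,s')$. The functions are given by tables, and $|\mathcal M|$ is the size of the encoding. Agent $i$ is *fully informed* if $o(s,i)=s$ for all $s$.

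The horizon is $|\mathcal M|$. A *deterministic policy* maps each observation sequence of length at most $|\mathcal M|$ to an action. A *randomized policy* is a distribution over deterministic policies. Each agent draws from its distribution privately and independently. By Kuhn's theorem, this is equivalent to randomizing at each step while remembering one's own actions. The *performance* $\mathit{perf}_i$ is the expected sum of the rewards of agent $i$ up to the horizon.

**The competing agents problem for $a$ against $b$:**

> instance: a POSG $\mathcal M$ with $a+b$ agents
>
> query: does $\exists\pi_1,\dots,\pi_a\ \forall\pi_{a+1},\dots,\pi_{a+b}:\ \bigwedge_{i\le a}\mathit{perf}_i(\mathcal M,\pi_1,\dots,\pi_{a+b})>0$ hold, where the policies are deterministic?

The main theorem of [1] concerns $a=b\ge2$. We also consider more general forms of competition.

**Definition 2.1** *A* line-up *is a pair $\Lambda=(Q,Z)$, where $Q=Q_1\cdots Q_m\in\{\exists,\forall\}^m$ and $Z\subseteq\{1,\dots,m\}$. Its* pivot *is the largest $j$ with $Q_j\ne Q_m$, if there is one. Its* core *is the word obtained from $Q$ by deleting $Q_m$, and deleting $Q_j$ as well if the pivot $j$ exists and lies in $Z$.*

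A POSG is *zero-sum* for $\Lambda$ if, for some function $r$, every $\exists$-agent has reward $r$ and every $\forall$-agent has reward $-r$. We write $\mathit{perf}$ for the performance with respect to $r$, and define
$$\mathrm{val}_\Lambda(\mathcal M)=\operatorname*{opt}_{\mu_1}\ \cdots\ \operatorname*{opt}_{\mu_m}\ \mathit{perf}(\mathcal M,\mu_1,\dots,\mu_m).$$
The $i$-th operator is a maximum if $Q_i=\exists$ and a minimum otherwise. It ranges over randomized policies if $i\in Z$, and over deterministic policies if $i\notin Z$. So an agent knows the policies chosen before its own, but not the outcomes of the random draws. All optima exist by compactness.

**The value problem for $\Lambda$:**

> instance: a zero-sum POSG $\mathcal M$ and a string $1^n$, with the promise $|\mathrm{val}_\Lambda(\mathcal M)|\ge2^{-n}$
>
> query: is $\mathrm{val}_\Lambda(\mathcal M)>0$?

The line-up is fixed and is not part of the input. A promise problem belongs to a class if some language in the class gives the correct answer on all instances that satisfy the promise. Reductions are polynomial-time many-one and must produce such instances.

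The core is empty in just two situations. One is a single agent, that is, a POMDP, where planning is PSPACE-complete [9]. The other is a pair of opponents of whom the first may randomize. There the value can be computed in exponential time by linear programming [3]. We treat all other line-ups.

### 2.2 The exponential hierarchy

Let $W\in\{\exists,\forall\}^+$ consist of $d$ maximal blocks of equal letters, of types $P_1,\dots,P_d$. The class $\mathcal C(W)$ consists of the languages $L$ for which there are a polynomial $p$ and a predicate $R$ such that
$$x\in L\iff P_1w_1\ \cdots\ P_dw_d:\ R(x,w_1,\dots,w_d).\tag{1}$$
Here each $w_i$ ranges over the bit strings of length $2^{p(|x|)}$, and $R$ is decidable in time polynomial in the total length of its arguments.

This class is $\Sigma_d^{\mathrm{EXP}}=\mathrm{NEXP}^{\Sigma^{\mathrm P}_{d-1}}$ if $P_1=\exists$, and the complementary class $\Pi_d^{\mathrm{EXP}}$ otherwise. In particular, $\mathcal C(\exists)=\mathrm{NEXP}$, $\mathcal C(\forall)=\mathrm{coNEXP}$ and $\mathcal C(\exists\forall)=\mathrm{NEXP}^{\mathrm{NP}}$.

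### 2.3 Codes and proofs of proximity

Let $\Delta(y,y')$ be the fraction of positions in which two strings of equal length differ. We use two published results. The first is the existence of good codes with efficient decoding, where we adjust lengths by padding with zeros.

**Theorem 2.2 ([10])** *There are a rational $\delta\in(0,1/2)$, a constant $c_0\in\mathbf N$, and polynomial-time maps $\mathrm{Enc}:\{0,1\}^{2^p}\to\{0,1\}^{2^{p+c_0}}$ and $\mathrm{Dec}:\{0,1\}^{2^{p+c_0}}\to\{0,1\}^{2^p}$, defined for all $p$, such that $\mathrm{Dec}(y)=w$ whenever $\Delta(y,\mathrm{Enc}(w))\le\delta$.*

The strings $\mathrm{Enc}(w)$ are *codewords*. We take $\mathrm{Dec}$ to be total, with a default output when decoding fails.

**Theorem 2.3 ([11]; see also [12])** *Let $G$ be a set of pairs $(x,y)$ decidable in polynomial time, and let $\varepsilon>0$ be a constant. There is a probabilistic machine that receives $x$ and the number $|y|$, has oracle access to $y$ and to a proof string, runs in time $\mathrm{poly}(|x|,\log|y|)$, and behaves as follows.*

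1. *If $(x,y)\in G$, then for some proof it accepts with probability 1.*
2. *If no $y'$ of the same length with $\Delta(y,y')\le\varepsilon$ satisfies $(x,y')\in G$, then for every proof it rejects with probability at least $1/2$.*

We combine them in the way that is usual for probabilistically checkable proofs with alternation [13, 8]. Let $L$ satisfy (1) with $P_d=\exists$. Fix $x$, put $\lambda=p(|x|)+c_0$, and view strings of length $2^\lambda$ as functions on $\{0,1\}^\lambda$. Call a sequence $(y_1,\dots,y_{d-1})$ of such strings

- *positive*, if $y_i$ is a codeword whenever $P_i=\exists$, and $R(x,\mathrm{Dec}(y_1),\dots,\mathrm{Dec}(y_{d-1}),w_d)$ holds for some $w_d$;
- *negative*, if $y_i$ is a codeword whenever $P_i=\forall$, and $R(x,\mathrm{Dec}(y_1),\dots,\mathrm{Dec}(y_{d-1}),w_d)$ holds for no $w_d$.

A *table* is a function $F:\{0,1\}^\ell\to\{0,1\}$, whose arguments we call *addresses*. For $1\le i\le d$ and $u\in\{0,1\}^\lambda$, the address $\langle i,u\rangle$ consists of a 0, the number $i$ in $\ell-\lambda-1$ bits, and $u$. We put $F_i(u)=F(\langle i,u\rangle)$.

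**Lemma 2.4** *There are $\ell=\mathrm{poly}(|x|)$ and a probabilistic polynomial-time oracle machine $V$ with the following properties, where $\mathrm{rej}(F)$ is the probability that $V$ rejects $x$ with oracle $F$.*

1. *If $(y_1,\dots,y_{d-1})$ is positive, there is a table $F$ with $\mathrm{rej}(F)=0$ and $F_i=y_i$ for all $i<d$.*
2. *If $(y_1,\dots,y_{d-1})$ is negative, every table $F$ satisfies*
$$\mathrm{rej}(F)+\frac12\sum_{i<d}\Delta(F_i,y_i)\ \ge\ \frac\delta4 .$$

**Proof** Let $G$ consist of the pairs $(x,y'_1\cdots y'_d)$, with all $y'_i$ of length $2^\lambda$, such that $y'_i$ is a codeword whenever $P_i=\exists$ and $R(x,\mathrm{Dec}(y'_1),\dots,\mathrm{Dec}(y'_d))$ holds. This set is decidable in polynomial time. Let $V$ run the machine of Theorem 2.3, with $\varepsilon=\delta/(2d)$, on $(x,F_1\cdots F_d)$. It reads the proof at the addresses that begin with 1. Its running time is polynomial in $|x|$, so a polynomial $\ell$ suffices.

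For the first part, choose a suitable $w_d$, set $F_i=y_i$ for $i<d$ and $F_d=\mathrm{Enc}(w_d)$, and add a proof that is always accepted.

The second part is immediate if $\Delta(F_i,y_i)>\delta/2$ for some $i<d$, so assume there is no such $i$. Suppose that $F_1\cdots F_d$ is within distance $\varepsilon$ of a string $y'_1\cdots y'_d$ with $(x,y'_1\cdots y'_d)\in G$. Then $\Delta(F_i,y'_i)\le\delta/2$, and hence $\Delta(y_i,y'_i)\le\delta$, for each $i<d$. At least one of $y_i$ and $y'_i$ is a codeword, so $\mathrm{Dec}(y_i)=\mathrm{Dec}(y'_i)$. Now $w_d=\mathrm{Dec}(y'_d)$ contradicts negativity. Thus there is no such string, and $\mathrm{rej}(F)\ge1/2$. $\square$

## 3 Results

We begin with the upper bounds. They rest on the minimax theorem and on two known ideas. A single agent's best response can be computed by backward induction over its own histories, as in Koller and Megiddo [3]. A mixed strategy can be approximated by a small sample, as shown by Althöfer [14] and by Lipton and Young [15].

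**Lemma 3.1** *Let $\Lambda=(Q,Z)$ have a nonempty core $W$. The value problem for $\Lambda$ is in $\mathcal C(W)$. If $Z=\emptyset$, this holds without the promise. Moreover, for $a,b\ge1$, the competing agents problem for $a$ against $b$ is in $\mathcal C(\exists^a\forall^{b-1})$.*

**Proof** *Best responses.* Suppose that all agents but one use a tuple of deterministic policies drawn uniformly from a given list of exponential length. Consider a sequence $h=o_1a_1\cdots o_la_l$ of observations and actions of the remaining agent, with $l\le|\mathcal M|$. Let $g(h)$ be the expectation, when this agent plays $a_1,\dots,a_l$, of the reward in step $l$ times the indicator that the agent observes $o_1,\dots,o_l$. We can compute $g(h)$ exactly in exponential time by summing over the list and over all state sequences.

The performance of a deterministic policy is the sum of $g(h)$ over the sequences $h$ consistent with it. Put $g=0$ on the empty sequence and
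$$U(h)=g(h)+\sum_{o'\in O}\ \operatorname*{opt}_{a'\in A}\ U(h\,o'a'),$$
omitting the sum when $l=|\mathcal M|$. The optimal performance is the value of $U$ on the empty sequence. It is computable in exponential time, for either direction of optimization and for any agent's reward. By linearity, randomization does not improve it.

For $Z=\emptyset$, we quantify over the policies of agents $1,\dots,m-1$, which are strings of exponential length, and compute the optimum for agent $m$. For the competing agents problem we do the same, checking separately for each $i\le a$ that the minimum of $\mathit{perf}_i$ over the last agent's policies is positive. This proves the exact statements.

*A randomizing pivot.* Suppose that the pivot $j$ lies in $Z$, and put $J=\{j+1,\dots,m\}$. Fix $\mu_1,\dots,\mu_{j-1}$. The agents in $J$ all optimize in the same direction, so their optimum is attained at a tuple of deterministic policies. What remains is a finite zero-sum matrix game between $j$ and $J$. By the minimax theorem we may exchange the order: first $J$ chooses a distribution over its tuples, and then $j$ responds.

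If $|J|\ge2$, we make this exchange. If $|J|=1$, then $j\ge2$ because $W$ is nonempty, and we make the exchange exactly when $Q_{j-1}=Q_m$. If there is no pivot in $Z$, we change nothing. In every case the value is now a nested expression with at most $m$ operators. The innermost one is the best response of a single agent, and the others have the same sequence of block types as $W$.

*Sampling.* Let $B=2^{\mathrm{poly}(|\mathcal M|)}$ bound $|\mathit{perf}|$, and let $\Gamma$ be the number of $m$-tuples of deterministic policies. Then $\ln\Gamma\le2^{\mathrm{poly}(|\mathcal M|)}$. Put $\varepsilon=2^{-n}/(2m)$, and take an integer $E\ge2B^2\varepsilon^{-2}\ln(4\Gamma)$ of exponential size.

Draw $E$ independent samples from a distribution over the deterministic policies of one agent, or over the tuples of $J$. Against fixed deterministic policies of the other agents, Hoeffding's inequality shows that passing to the empirical distribution changes the performance by more than $\varepsilon$ with probability at most $1/(2\Gamma)$. Hence some list of $E$ samples has error at most $\varepsilon$ against all deterministic choices of the others. By linearity it has error at most $\varepsilon$ against all their randomized choices.

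Restricting one operator to uniform distributions on such lists therefore changes the nested value by at most $\varepsilon$. Restricting all outer operators that range over distributions changes it by at most $2^{-n}/2$, which preserves its sign under the promise. Positivity of the restricted value is expressed by quantifiers over exponentially long strings, with the block types of $W$, followed by one best-response computation. After padding, this has the form (1). $\square$

The lower bound also uses familiar devices. A verifier with little memory can check a long computation at a secretly chosen place [16]. One prover's account of many oracle answers can be compared with another prover's answer to a single query [17]. Requiring independent teammates to agree discourages randomization, as in hardness proofs for team games (see [5]). Our task is to combine these with one spare agent, who may belong to either team, and at most one more. We must also be able to repeat the game, although the agents can change their behavior from round to round and the game cannot remember even one query.

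**Lemma 3.2** *Let $\Lambda=(Q,Z)$ have a nonempty core $W$, and let $L\in\mathcal C(W)$. From $(x,1^n)$ one can construct in polynomial time a zero-sum POSG $\mathcal M$ with two actions, in which every run pays exactly one nonzero reward, equal to $+1$ or $-1$, such that*
$$x\in L\ \Rightarrow\ \mathrm{val}_\Lambda(\mathcal M)\ge1-2^{-n},\qquad x\notin L\ \Rightarrow\ \mathrm{val}_\Lambda(\mathcal M)\le-1+2^{-n}.$$
*If $Q_{m-1}=Q_m$, or if the pivot lies in $Z$, then all agents can be made fully informed except for two members of the team named by the last letter of $W$.*

**Proof** Exchanging the teams and negating the rewards negates the value. Passing to the complement of $L$ if necessary, we may therefore assume that $W$ ends in $\exists$. Write $L$ in the form (1), and take $V$ from Lemma 2.4.

The game consists of many rounds. In each round, *authors* implicitly choose strings $y_1,\dots,y_{d-1}$. A *keeper* implicitly chooses a table that should contain these strings and be accepted by $V$. A *reporter* carries out the computation of $V$ on that table. The scoring makes a false report unprofitable for whichever team the reporter belongs to. A *guarantor* has to predict the answers of the $\forall$-authors, which cancels any advantage they could gain by randomizing.

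**The roles.** Each letter of $W$ belongs to an agent. For $i<d$, author $i$ is the last agent in block $i$ of $W$. The keeper is the last agent in block $d$, and so is an $\exists$-agent. For the reporter there are three cases.

- **(i)** If $Q_m=\exists$, the reporter is agent $m$.
- **(ii)** If $Q_m=\forall$ and the pivot lies in $Z$, the reporter is the pivot.
- **(iii)** If $Q_m=\forall$ and the pivot does not lie in $Z$, the reporter is agent $m$.

The pivot exists when $Q_m=\forall$, because $W$ contains an $\exists$. In all cases the reporter is outside the core and comes after the keeper. In cases (i) and (ii) it is an $\exists$-agent, and we set $\sigma=-1$. In case (iii) it is a $\forall$-agent, and we set $\sigma=+1$. In that case $W=Q_1\cdots Q_{m-1}$, so the keeper is agent $m-1$, is the pivot, and must be deterministic. The additional hypothesis of the lemma excludes case (iii).

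If $d\ge2$, the guarantor is the last $\forall$-agent. It may hold a second role. In case (iii) it is the reporter. It can also be an author, but then it is not agent $m$, so it is the pivot. As it belongs to the core, it must then be deterministic. The actions of agents without a role are ignored.

**Transcripts.** We may assume that $V$ tosses exactly $N_0$ coins and makes exactly $k\ge1$ queries. The Cook–Levin construction gives, in polynomial time, a 3-CNF formula $\varphi$ in variables $z=z_1\cdots z_N$. Disjoint sets of these variables represent the coins $\rho$, the addresses $q_1,\dots,q_k$, the oracle answers $c_1,\dots,c_k$, and the verdict $v$, with $v=0$ for rejection. Every choice of $\rho,c_1,\dots,c_k$ extends to a satisfying assignment. In every satisfying assignment, the $q_j$ and $v$ are those that $V$ produces on $x$ from these coins and answers.

We order the variables so that $\rho$ comes first and the addresses come last. The address bits form $\ell$ consecutive groups, where group $e$ holds the $e$-th bits of $q_1,\dots,q_k$.

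Call $z$ *truthful for $F$* if it satisfies $\varphi$ and $c_j=F(q_j)$ for all $j$. For each $F$, every $\rho$ extends to a truthful $z$. In a truthful $z$, the bit $v$ is the verdict of $V$ with oracle $F$ and coins $\rho$.

**One round.** There is a *clause test* for each clause of $\varphi$, and a *query test* for each $j\le k$. Let $K$ be the total number of tests. There is also a *comparison* for each $i<d$. These are the $D=K+d-1$ *modes*. The actions are 0 and 1, and a round has four phases.

1. The game chooses a mode uniformly at random.
2. The bits $z_1,\dots,z_N$ are produced, one per step. In a test, the first $N_0$ bits are fair coins and the others are the reporter's actions. In comparison $i$, the game produces all bits itself: it sets $q_1=\langle i,u\rangle$, tossing a fair coin for each bit of $u$, and sets every other bit to 0. The *posted address* is $q_j$ in query test $j$, and $q_1$ in all other modes.
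3. In a single step, the keeper answers with a bit $\beta$, each author $i$ with a bit $\alpha_i$, and the guarantor with a bit $\gamma$. If the guarantor is an author, its one action counts for both roles.
4. The reporter announces $N$ bits, one per step. They are not checked.

A clause test *fails* if $z$ violates its clause. Query test $j$ *fails* if $c_j\ne\beta$. Writing $[\cdot]$ for the indicator of a condition, we define the score of the round as
$$X=\begin{cases}-[v=0]+\sigma K\,[\text{the test fails}]&\text{in a test,}\\[2pt] -[\beta\ne\alpha_i]+[P_i=\forall]\,[\gamma\ne\alpha_i]&\text{in comparison }i.\end{cases}$$
Thus $|X|\le K+1$.

**The whole game.** Put
$$\eta=\frac{\delta}{4D},\qquad T=\left\lceil\frac{32(K+1)^2(n+1)}{\eta^2}\right\rceil .$$
The game runs for $T$ rounds. It then pays the $\exists$-team $+1$ if the total score exceeds $-\eta T/2$, pays $-1$ otherwise, and enters a sink. There are no other rewards.

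A state stores the numbers of the round and the step, the score so far, and the mode. It also stores a constant number of bits: the latest bit produced or announced, the latest bit of the posted address, the bit $v$, the at most three bits of $z$ that the current test needs, and the answers. So there are polynomially many states, and the tables can be written in polynomial time. Only the sink can be visited twice. Hence the reward is paid within $|S|\le|\mathcal M|$ steps.

**The observations.** The *public signal* shows the $e$-th bit of the posted address when group $e$ has been completed. After the answers have been given, it shows the mode and all answers. In phase 4 it shows each announced bit. At all other times it is blank.

In phase 2 the reporter observes each bit of $z$ once it is produced, and nothing else. At other times it observes the public signal. The keeper always observes the public signal. In the *basic version*, so do all other agents. In the *informed version*, which we use only in cases (i) and (ii), all agents except the keeper and the reporter observe the state. In both versions all authors have the same observations. The analysis covers both versions.

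A *history* $H$ is the sequence of states up to the beginning of a round.

**Claim 1**

*(a) The reporter's observations determine $H$. If the reporter has announced $z$ in phase 4 of every earlier round, the public signals also determine $H$.*

*(b) Given $H$, the keeper's observations in the next round, up to its answer, depend only on the posted address. In comparison $i$, all states before the answers depend only on $H$, $i$ and $u$.*

*(c) Fix policies $\mu_1,\dots,\mu_m$. Conditioned on a history $H$ of positive probability, the deterministic policies drawn by the agents are independent. The conditional distribution for an author depends only on its own randomized policy and its observations along $H$.*

The states of a round are determined by its first state, the mode, $z$, the answers and the announcement. The reporter has seen the last four by the end of the round, and all of these but $z$ are public. Induction on the rounds gives (a). Part (b) holds by construction, since the bits of the posted address are shown at the same times in all modes.

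For (c), observe that every transition either ignores all actions, or is a deterministic function of certain actions that it records in the next state. Therefore
$$\Pr[H\mid\pi_1,\dots,\pi_m]=\kappa(H)\prod_{j=1}^m\chi_j(H,\pi_j).$$
Here $\kappa(H)$ does not depend on the policies, and $\chi_j\in\{0,1\}$ indicates whether $\pi_j$ produces the actions of agent $j$ recorded in $H$. By Bayes' rule the conditional distribution is a product, whose $j$-th factor is $\mu_j$ conditioned on $\chi_j=1$. The only recorded actions of an author are its answers, which it observes. This proves the claim.

For a history $H$, let $p_i(u)$ be the probability that author $i$ answers 1 in comparison $i$ with address $\langle i,u\rangle$, when its policy is drawn from the conditional distribution in (c). Put $p_i=0$ if the author's own conditioning event has probability zero. Define
$$y_i(u)=[\,p_i(u)>1/2\,].$$
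By Claim 1, *the string $y_i$ is determined by the randomized policy of author $i$ and the authors' common observations along $H$*. By (b), a deterministic policy of the keeper together with $H$ determines a table $F$, where $F(q)$ is the keeper's answer to the posted address $q$. The strings $y_i$ and the table $F$ may change with $H$.

**Claim 2** *Fix $H$ and deterministic policies for the keeper and the reporter. Let $F$ be the keeper's table, and let $\Theta$ be the sum, over the $K$ tests, of the expected score given that test. Then $\Theta\le-K\,\mathrm{rej}(F)$ if $\sigma=-1$, and $\Theta\ge-K\,\mathrm{rej}(F)$ if $\sigma=+1$. Equality holds if the reporter extends every $\rho$ to a transcript that is truthful for $F$.*

Fix $\rho$. In phase 2 the reporter sees only the bits of $z$, so it produces the same $z$ in every test. If $f$ of the tests fail on this $z$, the scores of the $K$ tests add up to
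$$-K[v=0]+\sigma Kf .$$
If $f=0$, then $z$ is truthful, and this sum is $-K$ or $0$ according as $V$ rejects or accepts with oracle $F$ and coins $\rho$. If $f\ge1$, the sum is at most $-K$ for $\sigma=-1$, and at least $0$ for $\sigma=+1$. Averaging over $\rho$ proves the claim.

We say that a team *can ensure* a property if its members can choose deterministic policies, each as a function of the policies of earlier agents, so that the property holds whatever the other team chooses within the rules of $\Lambda$.

**Claim 3** *If $x\in L$, the $\exists$-team can ensure that $\mathbb E[X\mid H]\ge0$ for every history $H$ of positive probability, where $X$ is the score of the next round.*

Fix a winning strategy for $\exists$ in the quantifier game (1). An author $i$ with $P_i=\exists$ acts as follows in each round. From its observations and the policies of the earlier authors it determines $y_1,\dots,y_{i-1}$. It takes the reply $w_i$ of the winning strategy to $\mathrm{Dec}(y_1),\dots,\mathrm{Dec}(y_{i-1})$. If the posted address is $\langle i,u\rangle$, it answers $\mathrm{Enc}(w_i)(u)$. Here and below, unspecified actions are 0. Then $y_i=\mathrm{Enc}(w_i)$, and so $(y_1,\dots,y_{d-1})$ is positive at every history of positive probability.

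The keeper determines $y_1,\dots,y_{d-1}$ and answers according to a table $F$ given by Lemma 2.4(1). In cases (i) and (ii), the reporter determines $F$ from $H$ and the keeper's policy, produces a truthful transcript, and announces the observed string $z$ in phase 4 of every round. To determine the $y_i$, the keeper needs the authors' past observations. In the basic version these are its own. In the informed version it recovers them by Claim 1(a).

Since $\mathrm{rej}(F)=0$, Claim 2 gives $\Theta=0$ in cases (i) and (ii). In case (iii) it gives $\Theta\ge0$ for every deterministic policy that the reporter may have drawn.

Now consider comparison $i$ with address $\langle i,u\rangle$. Here $\beta=y_i(u)$, so
$$\Pr[\beta\ne\alpha_i]=\min\{p_i(u),1-p_i(u)\}.$$
If author $i$ is deterministic, this probability is 0 and the score is nonnegative. This covers the $\exists$-authors and an author who is also the guarantor. Otherwise $P_i=\forall$ and the guarantor is a different agent. By Claim 1(b) and (c), $\gamma$ and $\alpha_i$ are independent given $H$, $i$ and $u$. Hence
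$$\Pr[\gamma\ne\alpha_i]\ge\min\{p_i(u),1-p_i(u)\},$$
and the expected score is again nonnegative. This proves the claim.

**Claim 4** *If $x\notin L$, the $\forall$-team can ensure that $\mathbb E[X\mid H]\le-\eta$ for every history $H$ of positive probability.*

The $\forall$-authors follow a winning strategy for $\forall$ in (1), in the manner described in Claim 3. Then $(y_1,\dots,y_{d-1})$ is negative at every history of positive probability.

In comparison $i$ with $P_i=\forall$ and address $\langle i,u\rangle$, the guarantor is to answer $y_i(u)$. No $\forall$-author comes after it, so it knows the required policies. In cases (i) and (ii) it has the authors' observations, and it answers $y_i(u)$ whenever such an address is posted. If it is itself an author, this agrees with its task as an author. In case (iii) it is the reporter and knows $H$ and $z$, and it answers $y_i(u)$ whenever $q_1$ is such an address. Thus the term $[P_i=\forall]\,[\gamma\ne\alpha_i]$ is always zero.

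In case (iii), the keeper is deterministic and precedes the reporter. The reporter therefore knows $F$, and we let it produce truthful transcripts.

Condition on $H$ and on the deterministic policies drawn by the keeper and the reporter. Claim 2 gives $\Theta\le-K\,\mathrm{rej}(F)$ in all three cases. By Claim 1(c), the additional conditioning does not affect the authors. So in comparison $i$ with address $\langle i,u\rangle$, author $i$ answers $y_i(u)$ with probability at least $1/2$. As $u$ is uniform, the expected score of comparison $i$ is at most $-\Delta(F_i,y_i)/2$. By Lemma 2.4(2), the expected score of the round is at most
$$-\frac1D\Bigl(K\,\mathrm{rej}(F)+\frac12\sum_{i<d}\Delta(F_i,y_i)\Bigr)\le-\frac{\delta}{4D}=-\eta .$$
Averaging over the draws of the keeper and the reporter proves the claim.

It remains to add up the rounds. Let $X_\tau$ be the score of round $\tau$, and let $H_\tau$ be the history before it. For any fixed $\mu_1,\dots,\mu_m$, the variables $Y_\tau=X_\tau-\mathbb E[X_\tau\mid H_\tau]$ are martingale differences with $|Y_\tau|\le2(K+1)$. By Azuma's inequality, each of the events $\sum_\tau Y_\tau\le-\eta T/2$ and $\sum_\tau Y_\tau\ge\eta T/2$ has probability at most
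$$\exp\Bigl(-\frac{\eta^2T}{32(K+1)^2}\Bigr)\le2^{-n-1}.$$
Under the policies of Claim 3, reward $-1$ implies the first event. Under those of Claim 4, reward $+1$ implies the second. Hence the $\exists$-team can ensure $\mathit{perf}\ge1-2^{-n}$ if $x\in L$, and the $\forall$-team can ensure $\mathit{perf}\le-1+2^{-n}$ if $x\notin L$. Each prescribed policy depends only on earlier policies, so the same bounds hold for $\mathrm{val}_\Lambda(\mathcal M)$. $\square$

For $n\ge1$ these instances satisfy the promise of the value problem. The two lemmas therefore give the classification.

**Theorem 3.3** *For every line-up $\Lambda=(Q,Z)$ with nonempty core $W$, the value problem for $\Lambda$ is complete for $\mathcal C(W)$. It remains hard for win-or-lose games with two actions in which one of the teams can win with probability at least $1-2^{-n}$, where $n$ is any prescribed polynomial in the length of the input to the reduction. If $Z=\emptyset$, then deciding $\mathrm{val}_\Lambda(\mathcal M)>0$ without a promise is also complete for $\mathcal C(W)$.*

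For example, $m$ agents with alternating quantifiers $\exists\forall\exists\cdots$ yield $\Sigma^{\mathrm{EXP}}_{m-1}$ if all are deterministic and $m\ge2$. They yield $\Sigma^{\mathrm{EXP}}_{m-2}$ if all may randomize and $m\ge3$.

For $Q=\exists^a\forall^b$, the core is $\exists^a\forall^{b-1}$ if nobody may randomize, and $\exists^{a-1}\forall^{b-1}$ if everybody may. This gives the table in the introduction. On zero-sum instances, the competing agents problem asks whether the deterministic value is positive. So Lemmas 3.1 and 3.2 also yield the following strengthening of Theorem 3.5 of [1].

**Theorem 3.4** *Let $a\ge1$. The competing agents problem for $a$ against $b$ is* NEXP*-complete for $b=1$, and* $\mathrm{NEXP}^{\mathrm{NP}}$*-complete for every $b\ge2$. Both lower bounds hold under the promise that the best winning probability the first team can guarantee is either at least $1-2^{-n}$ or at most $2^{-n}$, with $n$ as in Theorem 3.3. For $b\ge2$, the lower bound holds even if, in addition, every member of the first team is fully informed.*

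## 4 Conclusion

An agent needs no teammate and no hidden state for its planning problem to be $\mathrm{NEXP}^{\mathrm{NP}}$-hard. Two opponents with different information are enough, even if we only want to tell an almost certain win from an almost certain loss. Unless $\mathrm{NEXP}=\mathrm{NEXP}^{\mathrm{NP}}$, three is the least number of agents for which this happens with deterministic policies, and four is the least number when all agents may randomize.

Two questions lie outside our results. With randomized policies we determine the complexity of approximating the value, but not that of deciding its sign without a promise. And in the game of one against one, our reduction hides information from both agents. We do not know whether the same gap remains NEXP-hard when the first agent is fully informed.
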